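# Exact gain margin of open-loop stable systems under arbitrarily long switched delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a discrete-time linear loop closed over a multi-hop network, in which every control packet has its own delay and packets that arrive together are added. We ask which loops are stable for all bounded delay sequences, however large the bound, when at most $c$ packets can arrive at once. For a time-invariant, Schur stable open loop we determine the exact gain margin, leaving only the critical gain undecided. For scalar packets the margin is the reciprocal of $\inf_{1\le p\le2}c^{1-1/p}\|H\|_p$, where $\|H\|_p$ is the $\ell^p$ gain of the open loop. For vector packets one also optimizes the norm of the packet space and takes the worst irreducible block.

For $c=1$ the condition reduces to a single linear matrix inequality. For every $c\ge2$ the problem is NP-hard, and no subinterval of the exponents $[1,2]$ can be left out of the formula.

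## I. Introduction

In a wireless multi-hop control network, successive commands may travel from the controller to the actuator along different paths. A command can then overtake an earlier one, several commands can arrive together, and some time slots receive nothing. Jungers, D'Innocenzo and Di Benedetto [1] modeled this situation as a linear system with *switched delays*. For a given set of delays, they showed that the worst growth rate can be approximated to any precision, and that stability under a delay-dependent controller is NP-hard to decide. Controllability of the same model is treated in [2].

These results take the set of delays as data. That set changes whenever a node joins or leaves the network, and the designer of the loop may not know it. The last hop is easier to keep under control: if $c$ links enter the actuator node and each delivers at most one packet per slot, then at most $c$ packets ever arrive together. This suggests the following question.

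*Which loops are stable over every network that delivers at most $c$ packets at a time?*

For constant delays, the corresponding property is stability independent of delay. It has exact frequency-domain characterizations [3], [4]. The simplest quadratic Lyapunov–Krasovskii functional gives a linear matrix inequality (LMI) that is sufficient for it but conservative; see [5], and [6] for recent work on that inequality. For varying delays with a known bound, sufficient small-gain conditions are given in [7], and in [8] for packetized transmission with overtaking.

The small-gain condition is known to be necessary when the uncertainty ranges over a ball of time-varying operators on $\ell^\infty$ [9] or on $\ell^2$ [10], [11]. Those theorems do not answer our question. A network can only move packets in time, and cannot scale them, negate them or discard them. Moreover, it is bounded on all the spaces $\ell^p$ at once, and the model does not single out one of them.

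We show that the whole family of $\ell^p$ small-gain tests, taken together, is exact. To a Schur stable open loop $H$ we attach a number $\Gamma_c$, which for scalar packets is

$$\Gamma_c=\inf_{1\le p\le 2}\;c^{1-1/p}\,\|H\|_{\ell^p\to\ell^p}.$$

If $\Gamma_c<1$, every admissible routing is stable, and $\Gamma_c$ also gives the worst decay rate for long delays. If $\Gamma_c>1$, some periodic routing is unstable. We know of no earlier exact condition under a bound on simultaneous arrivals.

We then examine two kinds of networks. In the first, $c=1$, so packets are reordered but never collide. Here the Lyapunov–Krasovskii LMI gives the exact margin. In the second, $c\ge2$, the problem is NP-hard, and the $\ell^1$ and $H_\infty$ tests can both underestimate the margin by a factor arbitrarily close to $\sqrt c$. For $c=2$ we also exhibit two stable loops that an arbitrarily weak coupling destabilizes.

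Several ingredients of the proof come from elsewhere. The use of concatenated signals and a separating hyperplane follows [10], [11]. Extremal norms for irreducible matrix families are standard in the theory of the joint spectral radius [12]. The passage from convex inequalities to rearrangements is the Blackwell–Sherman–Stein theorem [13]. The appearance of all the $\ell^p$ norms has an analogue in catalytic majorization [14].

Section II sets up the problem and Section III proves the main theorem. Sections IV and V treat networks without and with collisions. Section VI lists open questions.

## II. Problem formulation

We use the model of [1] with a fixed linear controller that does not know the delays. Signals are indexed by $t\ge0$, and $\rho(\cdot)$ denotes the spectral radius.

**Definition 1.** Let $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $K\in\mathbb R^{m\times n}$ and $\sigma:\mathbb N\to\{0,\dots,d\}$. The *loop with switched delays* is

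$$x(t+1)=Ax(t)+Bu(t),\qquad v(t)=Kx(t),\qquad u=w+R_\sigma v, \tag{1}$$

where

$$(R_\sigma v)(t)=\sum_{s\ge 0:\ s+\sigma(s)=t}v(s).$$

An initial condition consists of $x(0)$ and a signal $w$ that vanishes for $t\ge d$ and represents the packets already in flight.

The vector $x$ contains both the state of the plant and the memory of the controller. **We assume throughout that $\rho(A)<1$.** If $\rho(A)>1$, a long constant delay is already destabilizing. Indeed, $\det(zI-A-z^{-d}BK)$ converges to $\det(zI-A)$ locally uniformly on $|z|>1$, so it has a zero there for large $d$.

**Definition 2.** For an integer $c\ge1$, let $\mathcal S(c,d)$ be the set of signals $\sigma:\mathbb N\to\{0,\dots,d\}$ for which the map $s\mapsto s+\sigma(s)$ is at most $c$-to-one.

**Definition 3.** The loop is *$c$-stable* if $x(t)\to0$ for every $d$, every $\sigma\in\mathcal S(c,d)$ and every initial condition. Its *worst rate* $r(c,d)$ is the supremum of $\limsup_t\|x(t)\|^{1/t}$ over $\sigma\in\mathcal S(c,d)$ and all initial conditions.

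A signal with values in a finite set $D$ belongs to $\mathcal S(|D|,\max D)$. Thus a $c$-stable loop is stable under arbitrary switching among any $c$ delays.

## III. Networks with a bounded number of simultaneous arrivals

We first define $\Gamma_c$ from the input-output map of the open loop, and then prove that it gives the exact margin.

### A. Modeling

Let $H_j=KA^{j-1}B$ for $j\ge1$. We write $H$ both for convolution with this sequence and for the series $H(z)=\sum_jH_jz^j$. Then $v(t)=(Hu)(t)+KA^tx(0)$. Every finite sequence of square matrices arises in this way, with $A$ a nilpotent shift that stores past inputs.

For a norm $\nu$ on $\mathbb R^m$ and $p\in[1,\infty]$, let $\|u\|_{p,\nu}$ be the $\ell^p$ norm of the sequence $\nu(u(t))$. Let $\|H\|_{p,\nu}$ be the induced gain, and set

$$g_p(H)=\inf_\nu\|H\|_{p,\nu},\qquad \gamma_c(H)=\inf_{1\le p\le\infty}c^{1-1/p}g_p(H).$$

We call $H$ *irreducible* if the matrices $H_j$ have no common invariant subspace other than $\{0\}$ and the whole space. This always holds for $m=1$. After a change of basis in $\mathbb R^m$, all the $H_j$ are block upper triangular with irreducible diagonal blocks $H^{(i)}$. We fix such a basis and define

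$$\Gamma_c=\max_i\gamma_c(H^{(i)}). \tag{2}$$

For a fixed exponent the decomposition makes no difference:

$$g_p(H)=\max_i g_p(H^{(i)}). \tag{3}$$

To see this, note that passing to the induced norm on an invariant subspace, or on the quotient by one, does not increase the gain. Conversely, take the $\ell^p$ sum of norms on the blocks, and rescale the blocks to make the off-diagonal part arbitrarily small. In (2), however, different blocks may use different exponents. Example 2 will show that this matters.

Let $G$ be a diagonal block, of size $k$. A *burst* is a finitely supported signal $u:\mathbb N\to\mathbb R^k$ whose response $Gu$ is also finitely supported. Scalar multiples of bursts are bursts. We *concatenate* bursts by starting each one after the previous burst and its response have ended. The responses are then concatenated as well.

**Proposition 1.** *Let $G$ be an irreducible diagonal block of $H$.*

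*(a) If $\|Gu\|_{p,\nu}\le a\|u\|_{p,\nu}$ for all bursts, then $\|G\|_{p,\nu}\le a$.*

*(b) Let $Y\subseteq\mathbb R^k$ be a subspace such that every burst with values in $Y$ has a response with values in $Y$. Then $Y=\{0\}$ or $Y=\mathbb R^k$.*

*Proof.* Let $q(z)=\det(I-zA)$. Since $q(z)G(z)$ is a polynomial, the convolution $q*f$ is a burst for every finitely supported $f$.

As $\rho(A)<1$, the coefficients of $1/q$ are summable, so these bursts are dense in $\ell^1$. The inequality in (a) therefore extends to all finitely supported signals. By causality it extends to all of $\ell^p$.

For (b), take $y\in Y$. The burst $q(z)y$ has values in $Y$, so $q(z)G(z)y$ has coefficients in $Y$. Multiplying by $1/q$ gives $G_jy\in Y$ for all $j$. Hence $Y$ is invariant. ∎

### B. Analysis

**Theorem 1.** *Let $\rho(A)<1$ and $c\ge1$.*

*(i) If $\Gamma_c<1$, the loop is $c$-stable, and $\lim_{d\to\infty}r(c,d)^d=\Gamma_c$.*

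*(ii) If $\Gamma_c>1$, there are $d$, a periodic $\sigma\in\mathcal S(c,d)$ and an initial condition for which $\limsup_t\|x(t)\|^{1/t}>1$.*

*Proof.* Step 1 is a small-gain estimate. Steps 2 to 4 show that, when all the small-gain tests fail, the response to some burst can be rearranged on average into a multiple of that burst. Step 5 turns this into a routing.

**Step 1: the upper bound on the rate.** Every packet arrives once, and every slot receives at most $c$ packets. By Hölder's inequality, $\|R_\sigma\|_{p,\nu}\le c^{1-1/p}$. If signals are weighted by $\theta^t$ with $\theta\ge1$, the same argument gives the bound $\theta^dc^{1-1/p}$, and $H_j$ is replaced by $\theta^jH_j$.

Let $\Gamma_c<\gamma<1$. For each block choose $p_i$ and $\nu_i$ such that

$$c^{1-1/p_i}\|H^{(i)}\|_{p_i,\nu_i}<\gamma .$$

We have $\sum_j(\theta^j-1)\|H_j\|\to0$ as $\theta\downarrow1$. Hence, for large $d$, these strict inequalities persist under every weight $\theta\in[1,\gamma^{-1/d}]$, and also $\rho(A)<\gamma^{1/d}$. Fix such a $d$ and any $\sigma\in\mathcal S(c,d)$. Since $\theta^d\le1/\gamma$, the weighted gain of $H^{(i)}R_\sigma$ in the norm $(p_i,\nu_i)$ is less than one.

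Call a signal $f$ *fast* if $\limsup_t\|f(t)\|^{1/t}\le\gamma^{1/d}$. This property is preserved by $R_\sigma$ and by every block of $H$, diagonal or not. The $i$-th block component of $v$ satisfies

$$v_i=H^{(i)}R_\sigma v_i+f_i,$$

where $f_i$ comes from the initial condition and from the components $v_l$ with $l>i$.

Suppose that those components are fast. Then $f_i$ is fast, so its weighted norm is finite for every $\theta\in[1,\gamma^{-1/d})$. By causality and the gain bound, the weighted norm of $v_i$ on $[0,t]$ is bounded independently of $t$. Thus $v_i$ is fast. By downward induction on $i$, the signals $v$, $u$ and $x$ are fast.

This gives $r(c,d)^d\le\gamma$ for all large $d$. Since $\mathcal S(c,d)$ increases with $d$, the loop is $c$-stable.

**Step 2: a convex certificate can be replaced by a power of a norm.** From now on $G=H^{(i)}$ is a block of size $k$ with $\gamma_c(G)=\Gamma_c$. We may assume $\Gamma_c>0$, since otherwise Step 1 completes the proof.

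Let $\overline{\mathcal F}$ be the set of even convex functions $\Phi:\mathbb R^k\to[0,\infty]$ with $\Phi(0)=0$. Let $\mathcal F$ consist of the finite-valued ones. Fix a vector $e\neq0$ and a number $\beta>0$, and consider the inequality

$$\frac1c\sum_t\Phi\big(c\,(Gu)(t)\big)\le\sum_t\Phi\big(\beta u(t)\big). \tag{4}$$

Let $\mathcal K$ be the set of $\Phi\in\overline{\mathcal F}$ with $\Phi(e)=1$ that satisfy (4) for all bursts. We claim that

$$\mathcal K\ne\emptyset\quad\Longrightarrow\quad\gamma_c(G)\le\beta. \tag{5}$$

The set $\mathcal K$ is convex. Each of its defining conditions is closed in the compact product space $[0,\infty]^{\mathbb R^k}$, so it is compact.

For $\Phi\in\mathcal K$, let $Z$ be either $\{\Phi=0\}$ or $\{\Phi<\infty\}$. This set is convex and symmetric. By (4), if $u$ is a burst and $\beta u$ has values in $Z$, then so does $cGu$. We distinguish two cases.

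*First case: for some $\Phi\in\mathcal K$, one of these sets $Z$ is neither $\{0\}$ nor $\mathbb R^k$.* Any burst with values in the span of $Z$ can be scaled so that $\beta u$ has values in $Z$. By Proposition 1(b), this span is $\mathbb R^k$. The gauge $\nu$ of $Z$ is therefore a seminorm, and it is nonzero because $Z\neq\mathbb R^k$. Scaling again gives

$$c\max_t\nu\big((Gu)(t)\big)\le\beta\max_t\nu\big(u(t)\big)$$

for all bursts. Proposition 1(b), applied to the kernel of $\nu$, shows that $\nu$ is a norm. Proposition 1(a) then gives $c\|G\|_{\infty,\nu}\le\beta$.

*Second case: all these sets are $\{0\}$ or $\mathbb R^k$.* Since $\Phi(e)=1$, every $\Phi\in\mathcal K$ is then finite everywhere and positive away from the origin. Thus $\mathcal K$ is a compact convex subset of the locally convex space $\mathbb R^{\mathbb R^k}$. For $\lambda>0$, the formula

$$(T_\lambda\Phi)(y)=\frac{\Phi(\lambda y)}{\Phi(\lambda e)}$$

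defines a continuous map of $\mathcal K$ into itself, and $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$.

By the Schauder–Tychonoff theorem, each $T_\lambda$ has a nonempty compact set of fixed points. For $\lambda=2^{1/2^j}$ these sets decrease with $j$, so they have a common element $\Phi$. It satisfies $\Phi(\lambda y)=\Phi(\lambda e)\Phi(y)$ for a dense set of $\lambda>0$. A finite convex function is continuous, so this identity holds for all $\lambda>0$.

The function $\lambda\mapsto\Phi(\lambda e)$ is positive, continuous and multiplicative. It therefore equals $\lambda^p$ for some $p$, and convexity with $\Phi(0)=0$ forces $p\ge1$. Now $\nu=\Phi^{1/p}$ is even, homogeneous and positive away from the origin, and its unit ball is convex. Hence it is a norm. Inequality (4) becomes

$$c^{1-1/p}\|Gu\|_{p,\nu}\le\beta\|u\|_{p,\nu},$$

and Proposition 1(a) completes the proof of (5).

**Step 3: one burst works against all convex functions.** Let $0<\gamma<\Gamma_c$. We claim that some nonzero burst $u$ satisfies

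$$\sum_t\Phi\big(\gamma u(t)\big)\le\frac1c\sum_t\Phi\big(c\,(Gu)(t)\big)\qquad\text{for all }\Phi\in\mathcal F. \tag{6}$$

Choose $\beta\in(\gamma,\Gamma_c)$. By (5), $\mathcal K$ is empty. By compactness, there are nonzero bursts $u^1,\dots,u^N$ such that no $\Phi\in\overline{\mathcal F}$ with $\Phi(e)=1$ satisfies (4) for all of them. Let $O_j(\Phi)$ and $I_j(\Phi)$ be the left and right sides of (4) for $u^j$. The convex cone

$$\big\{\big(\Phi(e),\,I_1(\Phi)-O_1(\Phi),\dots,I_N(\Phi)-O_N(\Phi)\big):\Phi\in\mathcal F\big\}$$

does not meet the open positive orthant. Separation gives weights $\omega_0,\dots,\omega_N\ge0$, not all zero, such that

$$\omega_0\Phi(e)+\sum_{j\ge1}\omega_jI_j(\Phi)\le\sum_{j\ge1}\omega_jO_j(\Phi)\qquad\text{for all }\Phi\in\mathcal F.$$

Taking $\Phi$ to be a norm shows that $\omega_j>0$ for some $j\ge1$.

Choose rational numbers $\omega_j'\in[\omega_j,(\beta/\gamma)\omega_j]$. Convexity gives $\Phi(\gamma y)\le(\gamma/\beta)\Phi(\beta y)$, and hence

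$$\sum_{j\ge1}\omega_j'\sum_t\Phi\big(\gamma u^j(t)\big)\le\sum_{j\ge1}\omega_jI_j(\Phi)\le\sum_{j\ge1}\omega_j'O_j(\Phi).$$

After clearing denominators, concatenate $\omega_j'$ copies of each $u^j$. The resulting burst satisfies (6).

**Step 4: rearranging the response.** Concatenate the burst of Step 3 with its negative, and call the result $\hat u$. Let $\hat v=G\hat u$, and choose $T$ so that both signals are supported in $J=\{0,\dots,T-1\}$. We claim that there is a random map $\pi:J\to J$, always at most $c$-to-one, such that

$$\mathbb E\sum_{s:\ \pi(s)=t}\hat v(s)=\gamma\hat u(t)\qquad\text{for all }t\in J. \tag{7}$$

Form two lists of $cT$ vectors. The list $(y_l)$ contains $c$ copies of $\gamma\hat u(t)/c$ for each $t\in J$. The list $(z_j)$ contains the $T$ vectors $\hat v(s)$ and $(c-1)T$ zeros.

For any convex $\Psi:\mathbb R^k\to\mathbb R$, the function $\Phi(y)=\Psi(y/c)+\Psi(-y/c)-2\Psi(0)$ lies in $\mathcal F$. Inserting it in (6) and multiplying by $c$ gives

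$$\sum_l\Psi(y_l)\le\sum_j\Psi(z_j). \tag{8}$$

It follows that $(y_l)$ is a convex combination of permutations of $(z_j)$. This is the theorem of [13], and we recall the argument. If it failed, there would be vectors $a_l$ with

$$\sum_la_l^Ty_l>\max_\tau\sum_la_l^Tz_{\tau(l)},$$

where $\tau$ ranges over permutations. By duality for the assignment problem, the maximum equals $\sum_l\alpha_l+\sum_j\alpha'_j$ for some numbers satisfying $\alpha_l+\alpha'_j\ge a_l^Tz_j$. The function $\Psi(y)=\max_l(a_l^Ty-\alpha_l)$ would then satisfy $\sum_j\Psi(z_j)\le\sum_j\alpha_j'<\sum_l\Psi(y_l)$, contrary to (8).

Draw a permutation according to the weights of this convex combination. Set $\pi(s)=t$ if it places $\hat v(s)$ in one of the $c$ positions belonging to $t$. Summing over those positions gives (7).

**Step 5: a periodic routing.** Fix an integer $L\ge1$ and divide time into frames of length $T$. Given maps $\pi_0,\pi_1,\dots$ from $J$ to $J$, each at most $c$-to-one, define

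$$\sigma(jT+s)=LT+\pi_j(s)-s,\qquad s\in J.$$

The packets emitted in frame $j$ arrive in frame $j+L$, so $\sigma\in\mathcal S(c,(L+1)T)$.

Take $w$ supported in the first $L$ frames. Let $X_j$ collect $x(jT)$ and the values of $u$ on frames $j,\dots,j+L-1$. Every value of $X_0$ is an admissible initial condition. The packets emitted in frame $j$ depend linearly on $X_j$ and do not depend on $\pi_j$. Hence

$$X_{j+1}=M_{\pi_j}X_j$$

for a finite family of matrices $M_\pi$. Moreover, $\overline M=\mathbb E M_\pi$ describes the loop in which each frame is routed by the averaged map in (7).

Run this averaged loop from $x(0)=0$, with $w=\hat u$ in the $i$-th block component and $w=0$ in the others. By triangularity, the components $l>i$ of $u$ and $v$ remain zero, so $v_i=Gu_i$. By (7) and induction, $u_i$ equals $\gamma^j\hat u$ on frame $jL$ and vanishes on the other frames. Therefore $\rho(\overline M)\ge\gamma^{1/L}$.

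Each power $\overline M^N$ is a convex combination of products of $N$ matrices $M_\pi$. The joint spectral radius of the family is thus at least $\gamma^{1/L}$. By the Berger–Wang theorem [15], that radius is the supremum of $\rho(\Pi)^{1/N}$ over all $N$ and all products $\Pi$ of length $N$. So for any $\gamma_0\in(0,\gamma)$, some product has $\rho(\Pi)^{1/N}>\gamma_0^{1/L}$.

Repeat this product periodically. For $j\ge L$, the norm of $X_j$ is at most a constant times $\max\{\|x(t)\|:(j-L)T\le t\le jT\}$. We thus obtain a periodic $\sigma$ and a trajectory with

$$\limsup_t\|x(t)\|^{1/t}\ge\gamma_0^{1/(LT)}.$$

If $\Gamma_c>1$, take $L=1$ and $1<\gamma_0<\gamma<\Gamma_c$. This proves (ii).

If $\Gamma_c<1$, take $L=\lfloor d/T\rfloor-1$. Since $T$ does not depend on $d$, we get $\liminf_dr(c,d)^d\ge\gamma_0$. As $\gamma_0$ can be arbitrarily close to $\Gamma_c$, this and Step 1 prove (i). ∎

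Multiplying the transmitted signal by a real gain $g$ multiplies $\Gamma_c$ by $|g|$, which gives the margin.

**Corollary 1.** *The loop $(A,B,gK)$ is $c$-stable if $|g|\Gamma_c<1$, and is not $c$-stable if $|g|\Gamma_c>1$.*

**Remark 1.** Theorem 1 does not decide the case $\Gamma_c=1$. Also, Step 3 uses compactness and gives no bound on the destabilizing delay.

## IV. Networks without collisions

When $c=1$, the infimum over exponents and norms can be carried out. Define the scaled $H_\infty$ norm

$$\mu(H)=\inf_{Q\succ0}\ \max_{|z|=1}\big\|Q^{1/2}H(z)Q^{-1/2}\big\|_2 .$$

This is the infimum of $\|H\|_{2,\nu}$ over Euclidean norms $\nu$. The argument for (3) preserves Euclidean norms when $p=2$, so $\mu(H)=\max_i\mu(H^{(i)})$.

**Theorem 2.** *Every irreducible block $G$ satisfies $g_p(G)\ge\mu(G)$ for all $p\in[1,\infty]$. Consequently $\Gamma_1=\mu(H)$,*

$$\mu(H)\le\Gamma_c\le\sqrt c\,\mu(H), \tag{9}$$

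*and the exponents in the definition of $\Gamma_c$ may be restricted to $[1,2]$.*

*Proof.* Let $0<\gamma<\mu(G)$. For a burst $u$ with response $v$, put

$$C_u=\sum_tu(t)u(t)^T,\qquad C_v=\sum_tv(t)v(t)^T.$$

By scaling and concatenation, the matrices $C_v-\gamma^2C_u$ form a convex cone.

Suppose that this cone contains no positive definite matrix. Then some nonzero $Q\succeq0$ satisfies $\operatorname{tr}(QC_v)\le\gamma^2\operatorname{tr}(QC_u)$ for all bursts. Proposition 1(b), applied to $\ker Q$, gives $Q\succ0$. Proposition 1(a) then gives $\mu(G)\le\gamma$, a contradiction. Hence some burst has $C_v\succ\gamma^2C_u$, and this burst is nonzero.

Let $\xi$ be a sequence of $N$ independent standard Gaussian variables. Set $U=\xi*u$ and $V=\xi*v=GU$. At $N-O(1)$ times $t$, the vectors $U(t)$ and $V(t)$ are centered Gaussian with covariances $C_u$ and $C_v$. At such a time, $V(t)$ has the law of $\gamma U(t)$ plus an independent centered Gaussian vector. For any norm $\nu$ and $p<\infty$, Jensen's inequality gives

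$$\mathbb E\,\nu(V(t))^p\ge\gamma^pa,\qquad\text{where } a=\mathbb E\,\nu(U(t))^p>0 .$$

The remaining times contribute $O(1)$ to $\mathbb E\|U\|_{p,\nu}^p$. Therefore

$$(N-O(1))\gamma^pa\le\mathbb E\|V\|_{p,\nu}^p\le\|G\|_{p,\nu}^p\,(Na+O(1)).$$

Letting $N\to\infty$ gives $\|G\|_{p,\nu}\ge\gamma$, which proves the claim for finite $p$.

For $p=\infty$, let $\nu^*$ be the dual norm. Then

$$\|G\|_{\infty,\nu}=\max_{\nu^*(y)\le1}\sum_j\nu^*(G_j^Ty)=\|G^T\|_{1,\nu^*}.$$

The family $G^T$ is irreducible and $\mu(G^T)=\mu(G)$, so the case $p=1$ applies.

Finally, $g_2(G)\le\mu(G)$ by definition. Thus $p=2$ minimizes $g_p(G)$, and the remaining statements follow. ∎

**Corollary 2.** *The loop $(A,B,gK)$ is $1$-stable for some $g>1$ if and only if there are $P\succ0$ and $Q\succ0$ such that*

$$\begin{pmatrix}A^TPA-P+K^TQK&A^TPB\\ B^TPA&B^TPB-Q\end{pmatrix}\prec0. \tag{10}$$

*Proof.* By Corollary 1, the first property is equivalent to $\Gamma_1<1$. By the bounded real lemma, (10) is feasible if and only if $\mu(H)<1$. Now apply Theorem 2. ∎

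Inequality (10) corresponds to the functional $x^TPx+\sum v^TQv$, where the sum runs over the packets in flight. The next example shows how much stronger the requirement is than stability under all constant delays.

**Example 1.** Let $A$ be nilpotent, and let the only nonzero terms of $H$ be the standard pair

$$H_1=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad H_2=\begin{pmatrix}0&0&0\\1&0&0\\0&-1&0\end{pmatrix},$$

all of whose linear combinations are nilpotent. Then $\det(I-gz^dH(z))\equiv1$. So for every gain $g$ and every constant delay $d$, the state reaches zero in finite time.

On the other hand, $H_1H_2=\operatorname{diag}(1,-1,0)$. In any operator norm one of the two matrices has norm at least one, so $\mu(H)\ge1$. For every $g>1$, some periodic routing without collisions is therefore unstable.

## V. Networks with collisions

### A. Analysis

We first describe the margin for large $c$. Define

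$$\rho_1(H)=\lim_{N\to\infty}\Big(\sum_{j_1,\dots,j_N}\|H_{j_1}\cdots H_{j_N}\|\Big)^{1/N}.$$

Up to normalization, this is the $1$-radius of the family $(H_j)$. The identity $g_1(H)=\rho_1(H)$ is its usual description by norms (cf. [12]), and is checked as follows. The gain $\|H\|_{1,\nu}$ is the least $a$ such that $\sum_j\nu(H_jy)\le a\nu(y)$ for all $y$. Iterating this inequality gives $\rho_1(H)\le a$. Conversely, for $a>\rho_1(H)$ it is satisfied by the norm

$$\nu(y)=\sum_{N\ge0}a^{-N}\sum_{j_1,\dots,j_N}\|H_{j_1}\cdots H_{j_N}y\|.$$

**Proposition 2.** *The sequence $\Gamma_c$ is nondecreasing and tends to $\rho_1(H)$. If at most $c$ of the matrices $H_j$ are nonzero, then $\Gamma_c=\rho_1(H)$.*

*Proof.* By (3) it suffices to treat an irreducible block $G$. Monotonicity and the bound $\gamma_c(G)\le g_1(G)$ are immediate. Applying $G$ to a single pulse $y$ and using Hölder's inequality gives

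$$\sum_{j\in I}\nu(G_jy)\le c^{1-1/p}\|G\|_{p,\nu}\,\nu(y)\qquad\text{whenever }|I|\le c. \tag{11}$$

This proves the second statement.

For the limit, let $a=\sup_c\gamma_c(G)$. By (11), there are norms $\nu_c$ with $\sum_{j\le c}\nu_c(G_jy)\le(a+1/c)\nu_c(y)$. Normalize them to have maximum one on the Euclidean unit sphere. A subsequence converges to a nonzero seminorm $\nu$ satisfying $\sum_j\nu(G_jy)\le a\nu(y)$. Its kernel is invariant, so $\nu$ is a norm and $g_1(G)\le a$. ∎

In particular, the loop is stable under arbitrary switching in every finite delay set if $\rho_1(H)<1$, and it is unstable for some such set if $\rho_1(H)>1$. Proposition 2 also shows that two simultaneous arrivals already make the problem hard.

**Theorem 3.** *For each fixed $c\ge2$, deciding whether a rational loop $(A,B,K)$ is $c$-stable is NP-hard under polynomial-time Turing reductions. This holds even when $A^2=0$ and $\Gamma_c\ne1$.*

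*Proof.* Let the positive integers $a_1,\dots,a_N$ be an instance of Partition. For $b\in\{0,1\}$ set

$$F(b)=\sum_{\varepsilon\in\{\pm1\}^N}\Big|b+\sum_i\varepsilon_ia_i\Big|.$$

For an integer $y$, the quantity $|y+1|+|y-1|-2|y|$ equals $2$ if $y=0$ and vanishes otherwise. By the symmetry $\varepsilon\mapsto-\varepsilon$, the difference $F(1)-F(0)$ therefore counts the solutions of $\sum_i\varepsilon_ia_i=0$.

For $\kappa\in\{\frac12,\frac32,\dots\}$ define

$$S_0^\pm=\frac1{2\kappa}\begin{pmatrix}b\\1\end{pmatrix}\begin{pmatrix}1&0\end{pmatrix},\qquad S_i^\pm=\begin{pmatrix}1&\pm a_i\\0&1\end{pmatrix},\quad 1\le i\le N.$$

On $(\mathbb R^2)^{N+1}$, let $H_1$ map component $i$ to component $i+1$ modulo $N+1$ by $S_i^+$. Let $H_2$ do the same with $S_i^-$. Realize this pair by $x(t)=(u(t-1),u(t-2))$ and $K=(H_1\ \ H_2)$, so that $A^2=0$.

A product of $l(N+1)$ of these matrices is block diagonal, and each diagonal block contains $l$ rank-one factors $S_0^\pm$. Each stretch between two consecutive such factors contributes a scalar $(b+\sum_i\varepsilon_ia_i)/(2\kappa)$. Both letters give the same $S_0^\pm$, which supplies a factor $2$ when we sum over products. The sum of the norms of a given diagonal block is thus $C\,(F(b)/\kappa)^{l-1}$, with $C>0$ independent of $l$. By Proposition 2,

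$$\Gamma_c=\rho_1(H)=(F(b)/\kappa)^{1/(N+1)}.$$

Since $F(b)$ is an integer, $\Gamma_c\neq1$. By Theorem 1, the loop is $c$-stable exactly when $F(b)<\kappa$. Bisection on $\kappa$ now computes $F(0)$ and $F(1)$ with polynomially many stability queries of polynomial size, which solves the instance. ∎

### B. Design

When tuning a loop, one might try to use only the familiar tests $p=1$ and $p=2$, or to certify weakly coupled channels separately. We show that the first shortcut can be very conservative and that the second is unsafe.

We use the Rudin–Shapiro signs $\zeta_1,\dots,\zeta_N\in\{\pm1\}$. When $N$ is a power of two, they satisfy $|\sum_j\zeta_jz^j|\le\sqrt{2N}$ on the unit circle [16]. We write $\eta=1-1/p$.

**Proposition 3.** *Let $c\ge2$ and $1\le p_1<p_2\le2$. There is a loop with $m=1$ and $\Gamma_c<1$ for which $c^{1-1/p}g_p(H)\ge1$ at every $p\notin(p_1,p_2)$. For $(p_1,p_2)=(1,2)$, it can be chosen with $\Gamma_c$ arbitrarily close to $1/\sqrt c$.*

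*Proof.* Let $\eta_i=1-1/p_i$. Take $H_1=c^{-\eta_2}$ and $H_{j+1}=N^{\eta_1-1}\zeta_j$ for $1\le j\le N$, with all other terms zero. The response to a pulse gives

$$g_p(H)\ge\max\big(c^{-\eta_2},\,N^{\eta_1-\eta}\big).$$

Hence $c^\eta g_p(H)\ge1$ when $\eta\le\eta_1$ or $\eta\ge\eta_2$, and also $\Gamma_c\ge c^{-\eta_2}$.

Convolution with $\zeta$ has gain $N$ on $\ell^1$ and at most $\sqrt{2N}$ on $\ell^2$. By the Riesz–Thorin theorem, its gain on $\ell^p$ is at most $2^\eta N^{1-\eta}$ for $1\le p\le2$. Thus

$$c^\eta g_p(H)\le c^{\eta-\eta_2}+(2c)^\eta N^{\eta_1-\eta}.$$

For fixed $\eta\in(\eta_1,\eta_2)$, the right side tends to $c^{\eta-\eta_2}<1$ as $N\to\infty$. For the last statement, we have $\eta_1=0$ and $\eta_2=1/2$, and we take $\eta$ small. ∎

By (9), the $H_\infty$ test never loses more than a factor $\sqrt c$. Proposition 3 shows that adding the $\ell^1$ test does not improve this worst case.

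**Example 2.** Let $c=2$, $m=2$ and $N=512$. Take

$$H_1=\begin{pmatrix}0.9&0\\0&\zeta_1/64\end{pmatrix},\qquad H_j=\begin{pmatrix}0&0\\0&\zeta_j/64\end{pmatrix}\ \ (2\le j\le512),\qquad H_{513}=\begin{pmatrix}0&\delta\\ \delta&0\end{pmatrix},$$

with all other terms zero.

For $\delta=0$ there are two scalar blocks. The first has $\gamma_2\le0.9$, using $p=1$. The second has $\gamma_2\le\sqrt2\cdot32/64<0.9$, using $p=2$. So $\Gamma_2\le0.9$ and the loop is $2$-stable.

For $\delta\ne0$ the family is irreducible, because the only invariant lines of $H_1$ are the coordinate axes and $H_{513}$ exchanges them. Pulses along the two axes give, for every $p$ and $\nu$,

$$2^\eta\|H\|_{p,\nu}\ge\max\big(0.9\cdot2^\eta,\ 2^{3-8\eta}\big).$$

The first term exceeds $1.1$ when $\eta\ge1/3$, and the second does when $\eta\le1/3$. Hence $\Gamma_2>1.1$. However small the coupling $\delta\neq0$, some periodic routing with at most two simultaneous arrivals is unstable.

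## VI. Conclusion

For Schur stable open loops, we have determined the gain margin that holds over all networks with bounded delays and at most $c$ simultaneous arrivals. It is given by the $\ell^p$ small-gain test, optimized over the exponent and the norm on each irreducible block. Without collisions this is an LMI. With collisions, exponents throughout $[1,2]$ are needed and the problem is NP-hard. Besides the critical case $\Gamma_c=1$, the following questions remain.

**Open Question 1.** When $\Gamma_c>1$, how large must $d$ be before $\mathcal S(c,d)$ contains a destabilizing signal?

**Open Question 2.** The routings built in Step 5 may use many different delays. What is the exact margin over all networks with at most $c$ *routes*? Theorem 1 shows that it is at least $1/\Gamma_c$.

**Open Question 3.** What is the exact margin when at most $c$ packets arrive together and no packet overtakes another?
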